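# An $\mathcal{O}(\log(2+C/S))$-Approximation Algorithm for the Inventory Bound of Lot-Sizing Subplans with Prescribed Lots

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the storage needed by a lot-sizing subplan that must produce a prescribed collection of lots, one per period, of arbitrary sizes up to the capacity $C$. Suppose that the subplan starts and ends empty and is feasible under a stationary bound $S\ge 1$ on the end-of-period inventory. We compute in polynomial time a plan without shortage whose inventory is $\mathcal{O}(S\log(2+C/S))$, whatever the length of the horizon. Unless P = NP, no factor below 2 can be guaranteed, and an additional storage of $(1/4-\varepsilon)C$ is not enough when $S/C$ is any fixed rational of at least $1/4$.

*Keywords:* Lot-Sizing, Inventory Bounds, Fractional Lots, Approximation Algorithms, Discrepancy

## 1. Introduction

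In lot-sizing with a constant capacity $C$, an optimal plan splits into subplans made of idle periods, full lots and at most one fractional lot. Spitzer (n.d.) studies where this fractional lot can be placed. His feasibility lemma for full lots asks for a storage of $C$, and his theorem for one fractional lot asks for $2C$. One additional batch of storage is thus the price paid to accommodate the fractional lot.

We ask what this price becomes when a subplan has many fractional lots of prescribed sizes, as happens when deliveries are fixed by contracts or vehicle loads. Exact feasibility is then NP-hard, so the price is the additional storage that a polynomial algorithm needs. Must it be a constant share of a batch? We show that it must when the inventory bound is large. When the bound is small, the price is governed by the bound itself, and the batch size enters only through a logarithm.

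### 1.1. Related work

Subplans were introduced by Florian and Klein (1971) and used under inventory bounds by Wolsey (2005). In these works, as in the recent framework of Mehiri et al. (2026), lot sizes are decision variables.

The closest work with prescribed lots is that of Newman et al. (2018) on the gasoline problem, which descends from the stock size problem of Kellerer et al. (1998). They round a fractional assignment of lots to periods with an error of at most the largest lot. Their tank holds each lot before demand is served, so this gives a 2-approximation. Lot-sizing models only bound the inventory at the end of a period. The optimal bound $S$ may then be far smaller than the lots, and the same rounding guarantees a ratio of $1+C/S$. Nikoleit et al. (2026) list the existence of an approximation scheme for the gasoline problem as open.

Our rounding goes through a question on weighted intervals, which is a special case of single-source unsplittable flow. For such flows, Dinitz et al. (1999) bound the error on one side. Morell and Skutella (2022) conjectured a two-sided bound, and Traub et al. (2024) proved it for planar graphs. The networks that arise here need not be planar.

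We borrow four techniques: the pruning of an assignment relaxation (Lenstra et al., 1990), iterated rounding (Beck and Fiala, 1981; Bohus, 1990), rounding one binary digit at a time (Lovász et al., 1986), and the layering of overlap graphs (Gyárfás, 1985).

### 1.2. Contributions

Section 2 presents the model. Section 3 rounds weighted intervals with a nonnegative error that is logarithmic in their depth and independent of their number.

Section 4 deduces the algorithm. It improves the ratio $1+C/S$ to $\mathcal{O}(\log(2+C/S))$. With $f$ fractional lots, the ratio is also $\mathcal{O}(\log(2+f))$. Time-varying bounds are allowed, with an additive error measured by the largest bound. So are linear production costs, if shortage of the same order is tolerated.

Section 5 proves the lower bounds, including in the regime $S\ge 2C$. As a by-product, the gasoline problem cannot be approximated within $5/4-\varepsilon$ unless P = NP.

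We do not determine the exact thresholds. The best ratio lies between 2 and our logarithm, and the additional storage for large bounds lies between $C/4$ and $C$.

## 2. Subplans with Prescribed Lots

### 2.1. Mathematical model

A subplan covers the periods $t\in[|1,T|]$ and has the following nonnegative integer parameters:

- $d_t\le C$: the demand in $t$, with cumulative value $d_{1,t}$;
- $S_t$: the inventory bound in $t$;
- $I_0\le S_0$: the entry inventory;
- $a_1,\dots,a_T\le C$: the lots, where an idle period counts as a lot of size 0.

Let $S=\max_{0\le t\le T} S_t$, and let $\sigma$ be the number of distinct lot sizes. With $f$ fractional lots, $\sigma\le f+2$.

A *placement* is a permutation $\pi$ of the lots. It defines
$$x_t=a_{\pi(t)},\qquad X_t=x_1+\dots+x_t,\qquad I_t=I_0+X_t-d_{1,t}.$$
It is *feasible* if $0\le I_t\le S_t$ for all $t$. The ending inventory $I_T$ does not depend on the placement, and the subplan is *closed* if $I_0=I_T=0$. For a closed subplan, $S^*$ denotes the least stationary bound under which a feasible placement exists. Logarithms are in base 2.

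### 2.2. Linear relaxation

A feasible placement satisfies $|x_t-d_t|=|I_t-I_{t-1}|\le S$. Its permutation matrix therefore solves the following system, in which $M$ is doubly stochastic:
$$M_{tj}=0\qquad\text{if } |a_j-d_t|>S,\tag{1}$$
$$Y_t=\sum_{t'\le t}\sum_j M_{t'j}\,a_j\qquad\forall t\in[|1,T|],\tag{2}$$
$$0\le I_0+Y_t-d_{1,t}\le S_t\qquad\forall t\in[|1,T|].\tag{3}$$

If $S=0$, any perfect matching in the support of a solution is a feasible placement. We assume $S\ge1$ from now on.

## 3. Results on the rounding of weighted intervals

A *system* is a finite family of open intervals $J_i$ with pairwise distinct endpoints, together with rationals $u_i,v_i\in[0,1]$. Its *depth* is the largest number of intervals that contain a common point. A *choice* takes $\lambda_i\in\{u_i,-v_i\}$ for each $i$. Its *load* at a point $\tau$ that is not an endpoint is
$$E(\tau)=\sum_{i:\,\tau\in J_i}\lambda_i .$$
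All the choices built in this section are computed in polynomial time.

**Lemma 1.** *A system of $n$ intervals has a choice with $|E|\le 4\log(2n)$.*

*Proof.* Let each $\lambda_i$ vary in $[-v_i,u_i]$, starting from 0, and call it free while it is strictly inside this range. Suppose that $n'\ge1$ variables are free. Sort their $2n'$ endpoints and split them into consecutive groups of four, the last group possibly having two.

Attach the change of $\lambda_i$ to the left endpoint of $J_i$ and its opposite to the right endpoint. Require the changes in each group to sum to zero. These equations add up to the trivial one, so their rank is at most $\lceil n'/2\rceil-1<n'/2$. Move to a vertex of the polytope that they define in the box. Fewer than $n'/2$ variables remain free.

The change of $E(\tau)$ is the sum of the changes attached to the left of $\tau$, hence a partial sum within one group. Using the complementary sum if needed, it has at most two terms, each of absolute value at most 2. Each round thus changes $E$ by at most 4, and there are at most $\log(2n)$ rounds. □

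**Lemma 2.** *A system of at most $n$ intervals has a choice with $0\le E\le 12\log(2n)+2$. It also has one with $0\le -E\le 12\log(2n)+2$.*

*Proof.* By symmetry, we only prove the first claim. Intervals with $u_i=0$ receive the value 0 and are discarded. Let $K=4\log(2n)$.

For a subfamily $A$, let $U_A(\tau)$ be the sum of $u_i$ over the members of $A$ that contain $\tau$. Let $U$ be this function for the whole family. By successive deletions, find an inclusion-minimal $A$ such that $U_A\ge\min(K,U)$ everywhere. By minimality, each $i\in A$ has a witness $\tau_i\in J_i$ with $U_A(\tau_i)<K+1$.

Fix $\tau$. The members of $A$ that contain $\tau$ and have their witness at or before $\tau$ all contain the latest of these witnesses. Their total weight is therefore below $K+1$. The same holds on the other side, so $U_A(\tau)\le 2K+2$.

Take $\lambda_i=u_i$ on $A$, and apply Lemma 1 to the other intervals. If $U_A(\tau)\ge K$, then $0\le E(\tau)\le 3K+2$. Otherwise $U_A(\tau)=U(\tau)$, so no other interval contains $\tau$ and $E(\tau)=U_A(\tau)\in[0,K]$. □

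Two intervals *cross* if they intersect and neither contains the other. Equivalently, exactly one endpoint of one lies in the other. The *crossing graph* joins the intervals that cross. The union of a connected set of intervals is an interval, called its *hull*. The next lemma applies the layering of Gyárfás (1985) to systems of bounded depth.

**Lemma 3.** *A system of depth at most $k$ can be split into two subsystems in whose crossing graphs every component has at most $2k^2$ intervals.*

*Proof.* In each component of the crossing graph, take as root the interval with the smallest left endpoint. Let $L_r$ be the set of intervals at distance $r$ from their root. The two subsystems are the unions of the even layers and of the odd layers, so each of their components is a component $X$ of a single layer $L_r$. If $r=0$, then $|X|=1$. Suppose that $r\ge1$, and let $H=(\alpha,\beta)$ be the hull of $X$.

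We claim that no $J\in L_{r-1}$ with the same root as $X$ is contained in $H$. Suppose otherwise, and take a shortest path $J_0,\dots,J_{r-1}=J$ from the root. The root is not contained in $H$, so there is a last index $i\le r-2$ with $J_i\not\subseteq H$. As $J_i$ crosses $J_{i+1}\subseteq H$, it has an endpoint in $H$, hence in some $J'\in X$. Since $J_i\not\subseteq J'$, these two intervals cross. Then $J'$ is at distance at most $r-1$ from the root, a contradiction.

Every member of $X$ crosses some $J\in L_{r-1}$ and so contains an endpoint of $J$. By the claim, such a $J$ contains $\alpha$ or $\beta$ and has a single endpoint in $H$. There are at most $2k$ such intervals $J$, and each of these endpoints lies in at most $k$ intervals. Hence $|X|\le 2k^2$. □

**Theorem 1.** *A system of depth at most $k$ has a choice with $0\le E\le 104\log(2k)$.*

*Proof.* Consider one subsystem of Lemma 3, and process its components by nonincreasing length of hull.

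When $X$ is processed, no earlier component $X'$ has an endpoint in the hull of $X$. Indeed, suppose that $J'\in X'$ has an endpoint in $J\in X$. They do not cross, so $J'\subset J$. Any member of $X'$ that crosses $J'$ then has an endpoint in $J$, and is also contained in $J$. By connectivity, the hull of $X'$ is strictly contained in $J$, which contradicts the order.

The load of the earlier components is therefore a constant $E_0$ on the hull of $X$. Let
$$K'=12\log(4k^2)+2\le 26\log(2k).$$
By Lemma 2, we can give $X$ a load in $[0,K']$ if $E_0\le K'$, and a load in $[-K',0]$ otherwise. The load of the subsystem stays in $[0,2K']$ by induction. Adding the two subsystems gives the result. □

**Corollary 1.** *Given rational costs $\gamma_i$, a system of depth at most $k$ has a choice with $|E|\le 209\log(2k)$ and $\sum_i\gamma_i\lambda_i\le0$.*

*Proof.* Write $\lambda_i=-v_i+p_i(u_i+v_i)$, and start from values $p_i\in[0,1]$ for which $\lambda_i=0$. Take $L$ with $2^L\ge2k$. Round each $p_i$ to a multiple of $2^{-L}$, in a direction that does not raise the cost. This changes the load by at most 1.

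For $\ell=L,\dots,1$, consider the $p_i$ that are odd multiples of $2^{-\ell}$. Move each by $\pm2^{-\ell}$, with signs given by Theorem 1 after scaling. The two options are now opposite, so all signs can be reversed if the cost would rise. This step changes the load by at most $208\cdot 2^{-\ell}\log(2k)$. At the end, every $p_i$ is 0 or 1. □

## 4. Retrieving a placement from a fractional solution

A row of $M$ *straddles* a threshold $\theta$ if it has positive mass both on lots smaller than $\theta$ and on lots of size at least $\theta$. We remove straddling at finer and finer scales, until each row sees a single lot size.

Treating the thresholds one at a time would add up their errors. Theorem 1 lets us treat all those of one scale together. Given unit production costs $c_t$, the cost of $M$ is $\sum_{t,j}c_tM_{tj}a_j$.

**Lemma 4.** *Let $M$ be doubly stochastic, with entries that are multiples of $2^{-L}$. Consider at most $k$ thresholds, each lying in its own zone, where the zones are disjoint intervals of length $D$. Suppose that every row that straddles a threshold is supported on lots in the zone of that threshold.*

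*One can compute in polynomial time a doubly stochastic matrix $M'$, with entries that are multiples of $2^{-L}$, in which no row straddles these thresholds. Only straddling rows are changed, and they remain supported in their zones. Moreover, either of the following can be imposed:*

*(a) $0\le Y'_t-Y_t\le 209D\log(2k)$ for all $t$;*

*(b) $|Y'_t-Y_t|\le 209D\log(2k)$ for all $t$, and the cost does not increase.*

*Proof.* Let $p_t(\theta)$ be the mass of row $t$ on lots of size at least $\theta$. We perform steps $\ell=L,\dots,1$, and before step $\ell$ all the $p_t(\theta)$ are multiples of $2^{-\ell}$.

The sum $\sum_tp_t(\theta)$ is a number of lots, hence an integer. The rows for which $p_t(\theta)$ is an odd multiple of $2^{-\ell}$ are therefore even in number. Pair them consecutively in time. Each of them has mass at least $2^{-\ell}$ on both sides of $\theta$. For a pair $s<t$, we prepare two exchanges:

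- Row $s$ gives row $t$ a mass $2^{-\ell}$ of lots below $\theta$, and receives from it the same mass of lots of size at least $\theta$. This raises $Y_s,\dots,Y_{t-1}$ by some $u\in[0,2^{-\ell}D]$.
- The roles of the two rows are reversed. This lowers $Y_s,\dots,Y_{t-1}$ by some $v\in[0,2^{-\ell}D]$.

The masses are selected greedily, in multiples of $2^{-L}$. Either exchange preserves row and column sums and keeps both rows in their zone. It leaves all other values of $Y$ unchanged, as well as $p(\theta')$ for the other thresholds. It makes $p_s(\theta)$ and $p_t(\theta)$ multiples of $2^{-\ell+1}$.

A row belongs to at most one pair, because the zones are disjoint. The intervals $(s,t)$ of one threshold are disjoint. Hence, after scaling by $2^{-\ell}D$, the pairs of all thresholds form a system of depth at most $k$. The change of $Y_t$ is its load at $t+1/2$, and a pair that receives the value $\lambda$ changes the cost by $(c_s-c_t)\lambda$.

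Select the exchanges by Theorem 1 for (a), and by Corollary 1 for (b). The bounds follow from $\sum_\ell2^{-\ell}<1$. After the last step, every $p_t(\theta)$ is 0 or 1. □

Suppose now that any two lots in the support of one row of $M$ differ by at most an integer $\Delta\ge1$. The following algorithm produces a placement.

> **Algorithm 1** Rounding of a fractional assignment
>
> **Input:** Matrix $M$, lots $a$, spread $\Delta$
>
> 1. Write $M$ as a convex combination of at most $T^2$ permutation matrices. Take the least $L$ with $2^L>T^3C$. Round the coefficients down to multiples of $2^{-L}$, and give the remainder to a cheapest of these permutations.
> 2. Apply Lemma 4 to the straddled thresholds $\theta\in2\Delta\mathbb Z$, with zones $[\theta-\Delta,\theta+\Delta)$.
> 3. $D\leftarrow2\Delta$
> 4. **while** $D>1$ **do**
>    - Apply Lemma 4 with, as zones, the cells $[iD,(i+1)D)$ that contain a lot, and their midpoints as thresholds.
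>    - $D\leftarrow D/2$
> 5. **return** a perfect matching in the support of $M$

**Theorem 2.** *Let $\rho$ be the number of cells $[2i\Delta,2(i+1)\Delta)$ that contain a lot, and let $B=2100\,\Delta\log(2\rho)$. Algorithm 1 runs in polynomial time.*

*With option (a) of Lemma 4, its placement satisfies $\lfloor Y_t\rfloor\le X_t\le Y_t+B$ for all $t$. With option (b), it satisfies $|X_t-Y_t|\le B$ for all $t$ and costs no more than $M$.*

*Proof.* Step 1 uses Birkhoff's decomposition. It does not enlarge the support or raise the cost, and it changes each $Y_t$ by at most $T^22^{-L}\cdot TC<1$.

A row that straddles $\theta$ is supported in $[\theta-\Delta,\theta+\Delta)$, so Step 2 is valid. Each straddled threshold has a lot in $[\theta,\theta+\Delta)$, so there are at most $\rho$ of them. After Step 2, every row is supported in one cell of length $2\Delta$.

At iteration $i=0,1,\dots$ of Step 4, every row is supported in one cell of length $2\Delta\cdot2^{-i}$, and at most $2^i\rho$ cells contain a lot. Steps 2 and 4 together therefore change $Y_t$ by at most
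$$418\Delta\Big(\log(2\rho)+\sum_{i\ge0}2^{-i}\big(\log(2\rho)+i\big)\Big)=418\Delta\big(3\log(2\rho)+2\big)\le B-1 .$$

At the end, a cell contains at most one integer, so all lots in the support of a row have the same size. Step 5 thus changes neither $Y$ nor the cost.

With option (a), all changes after Step 1 are nonnegative. The integer $X_t$ then exceeds $Y_t-1$, which gives $X_t\ge\lfloor Y_t\rfloor$. Finally, there are $\mathcal{O}(\log(2\Delta))$ calls to Lemma 4, each with $L$ steps. □

**Theorem 3.** *Let $B=4200\,S\log\big(2\min\{\sigma,1+C/S\}\big)$. In polynomial time, one can either certify that a subplan is infeasible, or compute both of the following:*

*(a) a placement with $0\le I_t\le S_t+B$ for all $t$;*

*(b) a placement with $-B\le I_t\le S_t+B$ for all $t$, whose production cost $\sum_tc_tx_t$ is at most that of every feasible placement.*

*Proof.* If (1)–(3) has no solution, the subplan is infeasible. Otherwise, take a solution of minimum cost. By (1), Theorem 2 applies with $\Delta=2S$ and $\rho\le\min\{\sigma,1+C/S\}$. For (a), constraint (3) and the integrality of the data give $\lfloor Y_t\rfloor\ge d_{1,t}-I_0$. □

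**Corollary 2.** *For a closed subplan with $1\le S^*<\infty$, one can compute in polynomial time a placement without shortage whose largest inventory is*
$$\mathcal{O}\big(S^*\log(2+\min\{\sigma,\,C/S^*\})\big).$$

*Proof.* Find by binary search the least stationary integer bound $S\le TC$ for which (1)–(3) is solvable. Then $S\le S^*$, and the value $B$ of Theorem 3 is nondecreasing in $S$. □

The logarithm comes only from Theorem 1. An efficient constant bound there would give a constant ratio by the same proof.

## 5. Results on the hardness of placing the lots

The *range* of a placement is $\max_tI_t-\min_tI_t$. A lower bound on the range remains valid if a safety stock may be added.

Fix rationals $\kappa\ge1/4$ and $\varepsilon\in(0,1/4)$. We build closed subplans with $S=\kappa C$ from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). The elements are the integers $e\in[|q+1,2q|]$, with $q\ge3$, and the triples are $A_1,\dots,A_n$. Element $e$ lies in $g_e\ge1$ triples.

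Each triple is given a long stretch of periods, in which a narrow range leaves only two production patterns. Small differences between the lots then force the patterns to encode an exact cover.

### 5.1. Construction

Let $H=2\kappa-1/2$. Fix a positive rational $\nu\le\varepsilon/(2\kappa+2)$ such that $R=H/\nu$ is an integer, and set
$$C=2+2\nu,\quad b=\nu/4,\quad Z=\lceil6q/\nu\rceil,\quad \delta=\frac1{4Z},\quad m=400\,qnZ .$$
Note that $6q\delta\le b$.

We describe lots in $[0,2]$ and demands in $[-\nu,2+\nu]$. The actual instance is obtained by adding $\nu$ to every lot and every demand, which leaves the inventories unchanged, and then clearing denominators.

The demands are made of the following pieces.

- A *single* is one period of demand $3/2$. A *pair* is two periods, of demands $1/2$ and $1$. Both are called *groups*.
- Every group is followed by an *excursion*: $R$ periods of demand $-\nu$, then $R$ periods of demand $2+\nu$.
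- A *cycle* with label $\ell$ is a pair then a single if $\ell>0$, and a single then a pair if $\ell<0$. The last demand of its second group is increased by $3\ell\delta$.
- A *segment* is $m$ consecutive cycles with the same label.
- The *stretch* of $A_j$ consists of $Z$ periods of demand 1, two singles, six segments with labels $\pm e$ for $e\in A_j$, and $Z$ periods of demand 1.

The horizon consists of one period of demand $3/4-b$, the $n$ stretches, and one period of demand $5/4+b$.

A *middle lot of value $y$* has size $1+y\delta$, where $y$ is an integer with $|y|\le6q$. The lots are:

- for each element $e$: $3m$ middle lots of value $e$, $m$ of value $-3e$, $(g_e-1)m$ of value $3e$, and $3(g_e-1)m$ of value $-e$;
- $nZ$ middle lots of each of the values $1$ and $-1$, and $n+2$ of value 0;
- $3mn$ lots of size 0 and $3mn+n$ lots of size 2;
- for each excursion, $R$ lots of size 0 and $R$ lots of size 2.

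Since $\sum_eg_e=3n$, there are as many lots as periods. Total supply equals total demand, as the terms in $\delta$ cancel on both sides. All numbers are polynomially bounded.

Given a placement, the *weight* of a group is the sum of its lots, each rounded to the nearest integer. A cycle is *wide* if its pair has weight 2 and its single has weight 1. It is *narrow* if these weights are exchanged.

### 5.2. Analysis

**Lemma 5.** *If there is an exact cover, the subplan is feasible with $S=\kappa C$.*

*Proof.* Put lots of size 1 in the first and last periods. Each stretch will start and end with inventory $b+1/4$.

If $A_j$ is in the cover, fill the first $Z$ periods of its stretch with middle lots of value $-1$, which brings the inventory to $b$. Give the groups the weights $2,1,2,1,\dots$, and fill the last $Z$ periods with value $1$. If $A_j$ is not in the cover, start with value $1$, reaching $b+1/2$. Use the weights $1,2,1,2,\dots$, and end with value $-1$.

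The two opening singles receive lots of sizes 1 and 2, in the order given by their weights. A wide cycle with label $\ell$ receives three middle lots of value $\ell$. In a narrow cycle, the pair receives a lot of size 0 and then a middle lot of value $3\ell$, and the single receives a lot of size 2. An excursion receives its lots of size 0 and then its lots of size 2.

Cycles with a positive label are wide exactly in the stretches of the cover, and those with a negative label are wide exactly in the other stretches. The placement therefore uses precisely the prescribed lots.

Without the terms in $\delta$, the inventory at the end of every period of a group is $b$ or $b+1/2$. These terms amount to at most $6q\delta\le b$ within a cycle and cancel at its end. An excursion rises by $H$ and comes back. Hence $0\le I_t\le H+1/2+2b\le\kappa C$. □

**Lemma 6.** *Consider a placement in which excursions contain no middle lot and have no net effect on the inventory. If the inventories at the ends of the groups lie in an interval of length $1-\varepsilon$, then there is an exact cover.*

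*Proof.* A group of weight $r$ changes the inventory by $r-3/2$, up to an error of at most $3b$. For a group in a cycle, this forces $r\in\{1,2\}$. For two consecutive such groups in a stretch, of weights $r$ and $r'$,
$$|r+r'-3|\le1-\varepsilon+6b<1 .$$
The weights therefore alternate along the cycles of each stretch.

Call $A_j$ *selected* if the first group of each of its cycles has weight 2. Its cycles with a positive label are then wide and the others narrow. The opposite holds if $A_j$ is not selected. In both cases, the stretch has $3m$ cycles of each kind.

A narrow cycle contains exactly one middle lot. A wide cycle contains three, or only one, in which case we call it *deficient*. Let $w$ be the number of deficient cycles, so that the cycles contain $12mn-2w$ middle lots. There are $12mn+2nZ+n+2$ middle lots in all, and only $2nZ+2n+2$ periods lie outside cycles and excursions. Hence $w\le n/2$.

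Let $P$ be the set of periods in cycles that hold a middle lot, and let $y_t$ be the value of this lot. In a cycle with label $\ell$, define the *target* $\varphi_t=\ell$ if the cycle is wide, and $\varphi_t=3\ell$ if it is narrow. We show that $y_t=\varphi_t$ for most $t\in P$.

Let $Q=12m\sum_eg_ee^2$. The list of lots gives
$$\sum_{t\in P}y_t^2\le Q+2nZ.\tag{4}$$
In a stretch, one of the two segments with labels $\pm e$ is wide and the other is narrow. Without deficient cycles, their squared targets sum to $3me^2+9me^2$. Therefore
$$\sum_{t\in P}\varphi_t^2\ge Q-2w(2q)^2\ge Q-4nq^2.\tag{5}$$

Over a segment with label $\ell$, the inventory changes by $\delta(\sum y_t-3\ell m)$, which is less than 1 in absolute value. If the segment has $w'$ deficient cycles, its targets sum to $3\ell m-2\ell w'$. On this segment we thus have $|\sum(y_t-\varphi_t)|\le4Z+4qw'$. The target is constant on each of the $6n$ segments and at most $6q$ in absolute value, so
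$$\Big|\sum_{t\in P}\varphi_t(y_t-\varphi_t)\Big|\le144\,qnZ+12\,nq^2.\tag{6}$$

Combining (4)–(6) with $Z\ge q$, we obtain
$$\sum_{t\in P}(y_t-\varphi_t)^2=\sum_{t\in P} y_t^2-\sum_{t\in P}\varphi_t^2-2\sum_{t\in P}\varphi_t(y_t-\varphi_t)\le318\,qnZ<m .$$
Values and targets are integers, so they differ in fewer than $m$ periods of $P$.

The numbers $0,\pm1,\pm e,\pm3e$ for $e\in[|q+1,2q|]$ are all distinct. If $e$ lies in two selected triples, at least $6m-n$ periods have target $e$, while only $3m$ lots have this value. If $e$ lies in none, $g_em$ periods have target $3e$, while only $(g_e-1)m$ lots have this value. Either case gives at least $m$ differences. The selected triples therefore form an exact cover. □

**Theorem 4.** *Fix rationals $\kappa\ge1/4$ and $\varepsilon\in(0,1/4)$. For closed subplans with the stationary bound $S=\kappa C$, it is strongly NP-hard to distinguish feasible instances from those in which every placement has a range above $S+(1/4-\varepsilon)C$.*

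*Proof.* By Lemma 5, it suffices to derive an exact cover from a placement of range at most $S+(1/4-\varepsilon)C$. By the choice of $\nu$, this range is at most $H+1-\varepsilon$.

If the first half of an excursion contained a nonzero lot, the inventory would rise by at least $H+1-b$. If the second half contained a lot of size other than 2, it would fall by at least $H+1-b$. Both are impossible, so every excursion rises by exactly $H$ and comes back, without any middle lot.

For each inventory $I$ at the end of a group, the level $I+H$ is thus also reached. These inventories lie in an interval of length $1-\varepsilon$, and Lemma 6 applies. □

Taking $\kappa\ge2$ shows that large inventory bounds do not remove the need for additional storage of the order of a batch. The other extreme, $\kappa=1/4$, gives multiplicative bounds. Recall that the gasoline problem asks for a placement that minimizes the tank size $\max_t(I_{t-1}+x_t)-\min_tI_t$.

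**Corollary 3.** *Unless P = NP, no polynomial algorithm approximates $S^*$ within a constant factor below 2, and none approximates the gasoline problem within a constant factor below $5/4$.*

*Proof.* The first claim is Theorem 4 with $\kappa=1/4$.

For the second, take $\kappa=1/4$ again, so that excursions are empty, and replace the demands $(1/2,1)$ of each pair by $(0,3/2)$. Lemma 6 still holds, as its proof only uses the total demand of each group. We measure the tank before adding $\nu$ to the lots and demands, an operation that raises it by exactly $\nu$.

If there is an exact cover, the placement of Lemma 5 has $I_t\ge0$ and $I_{t-1}+x_t\le2+2b$ throughout. Conversely, suppose that some placement has a tank of size at most $5/2-2\varepsilon$. The last demand of each group is at least $3/2-b$. The inventories at the ends of the groups therefore lie in an interval of length $1-2\varepsilon+b\le1-\varepsilon$, and Lemma 6 gives an exact cover.

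The ratio $(5/2-2\varepsilon+\nu)/(2+2b+\nu)$ tends to $5/4$ as $\varepsilon$ tends to 0. □

## References

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8.

Bohus, G. (1990). On the discrepancy of 3 permutations. *Random Structures and Algorithms*, 1:215–220.

Dinitz, Y., Garg, N., and Goemans, M. X. (1999). On the single-source unsplittable flow problem. *Combinatorica*, 19:17–41.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Gyárfás, A. (1985). On the chromatic number of multiple interval graphs and overlap graphs. *Discrete Mathematics*, 55:161–166.

Kellerer, H., Kotov, V., Rendl, F., and Woeginger, G. J. (1998). The stock size problem. *Operations Research*, 46:S1–S12.

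Lenstra, J. K., Shmoys, D. B., and Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271.

Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160.

Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Morell, S. and Skutella, M. (2022). Single source unsplittable flows with arc-wise lower and upper bounds. *Mathematical Programming*, 192:477–496.

Newman, A., Röglin, H., and Seif, J. (2018). The alternating stock size problem and the gasoline puzzle. *ACM Transactions on Algorithms*, 14(2). arXiv:1511.09259.

Nikoleit, H., Anand, A., Naredla, A. M., and Röglin, H. (2026). The art of being difficult: Combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849.

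Spitzer, V. (n.d.). An $\mathcal{O}(T^3)$ algorithm for the lot-sizing problem with constant capacities and large inventory bounds. Preprint.

Traub, V., Vargas Koch, L., and Zenklusen, R. (2024). Single-source unsplittable flows in planar graphs. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Wolsey, L. (2005). Lot-sizing with production and delivery time windows. *Mathematical Programming*, 107:471–489.
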